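\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\reff}{\mathrm{ref}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\call}{\mathsf{call}}
\newcommand{\pass}{\mathsf{pass}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\artanh}{artanh}

\title{Training Agents with Random Tools:\\ The Error Floor of Multi-Turn Direct Preference Learning}
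\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-turn direct preference optimization (M-DPO) is exact when tool outputs are deterministic. When they are random, it omits a martingale term $C$, which Xiong et al.\ (2024) propose to learn with a value network. We determine how much must be lost when only a policy class is available. We assume Bradley--Terry labels, bounded utilities, and a class that contains the KL-regularized optimum and has bounded implicit rewards. Let $|C|\le\nu\le1$, let $\eta$ be the KL coefficient, and put $\psi_\eta(y)=\min\{y,y^2/\eta\}$. For small $\nu$ and $\eta$, the population fixed points of on-policy M-DPO over convex classes have worst-case suboptimality $\Theta(\psi_\eta(\nu))$. Replacing the logistic loss by $e^{-t}-t$ lowers this to $O(\psi_\eta(\nu^2))$. Up to scaling and shifting on the range of utility differences, no other smooth proper loss improves the order. The quadratic order is optimal among all learners. More generally, if each fresh pair of trajectories receives $k$ independent labels, the minimax per-round regret for finite classes and arbitrarily large environments is $\Theta(\psi_\eta(\nu^{k+1}))$ in the limit of many rounds. The constants in these floors do not depend on the horizon, the size of the state space, or coverage.
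\end{abstract}

\section{Introduction}

Language model agents solve tasks by alternating their own actions with messages from external tools. A code interpreter usually answers the same call in the same way. Search engines, randomized tests, other models and human users do not. This difference matters for direct preference learning, which trains the policy on comparisons and keeps no reward or value model \citep{rafailov2023}.

\citet{xiong2024} identify the reason. They split the utility of a trajectory into the implicit reward of the optimal policy, a function of the prompt, and a term $C$ that records how lucky the observations were. Their M-DPO loss drops $C$, which vanishes for deterministic tools. For random tools they bound $|C|$ by its standard deviation, note that the loss is biased, and suggest estimating $C$ with a value network. Their regret theorem does allow random transitions, but it needs classes that contain the true utility and the true transition kernel. This leaves a quantitative question: with only a class of policies, how close to optimal can preference learning get when the tools are random?

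We answer this question up to constants. Suppose that $|C|\le\nu\le 1$ and that the class contains the optimal policy and has bounded implicit rewards. Write $\psi_\eta(y)=\min\{y,y^2/\eta\}$. The worst-case errors that remain with unlimited data are as follows.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Method & Error floor & Upper bound & Lower bound\\
\midrule
On-policy M-DPO, fixed points (small $\eta,\nu$) & $\Theta(\psi_\eta(\nu))$ & Theorem~\ref{thm:first} & Theorem~\ref{thm:unique}\\
On-policy loss $e^{-t}-t$, fixed points & $O(\psi_\eta(\nu^2))$ & Theorem~\ref{thm:second} & \\
Best learner, one label per pair & $\Theta(\psi_\eta(\nu^2))$ & Theorem~\ref{thm:regret} & Theorem~\ref{thm:minimax}\\
Best learner, $k$ labels per pair & $\Theta(\psi_\eta(\nu^{k+1}))$ & Theorem~\ref{thm:regret} & Theorem~\ref{thm:minimax}\\
\bottomrule
\end{tabular}
\end{center}

The first two rows concern convex classes. The last two concern finite classes, and the environment may be large compared with the number of rounds.

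M-DPO can therefore be improved by one full order in the noise, through a change of loss alone. Under the one-label protocol of \citet{xiong2024}, no learner improves on that. Each further label buys exactly one more order, although repeated labels leave the population M-DPO loss unchanged. The gain also carries over to the value-network proposal: with the new loss, the error of the network enters only at second order (Corollary~\ref{cor:margin}).

\subsection{Problem Formulation}

We use the model of \citet{xiong2024}, with all spaces finite. A prompt $s_1=x$ is drawn from $d_0$. At step $h\le H$ the agent draws $a_h\sim\pi_h(\cdot|s_h)$ from the actions available at $s_h$. If $h<H$, it then observes $o_h\sim\PP^*_h(\cdot|s_h,a_h)$ and moves to the history $s_{h+1}=(s_h,a_h,o_h)$. The trajectory $\tau=(s_H,a_H)$ has utility $u^*(\tau)\in[0,B]$.

We write $\pi(\tau)=\prod_h\pi_h(a_h|s_h)$, and $P^\pi$ for the law of $\tau$. The reference policy $\pi_\reff$ and the members of all policy classes give positive probability to every action. For $\eta>0$, define the implicit reward, the target and the suboptimality by
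\[
r_\pi(\tau)=\eta\log\frac{\pi(\tau)}{\pi_\reff(\tau)},\qquad J(\pi)=\E_\pi[u^*-r_\pi],\qquad \Sub(\pi)=J(\pi^*)-J(\pi),
\]
where $\pi^*$ maximizes $J$ over all policies.

\begin{definition}[Feedback with $k$ labels]\label{def:feedback}
In round $n$ the learner chooses policies $\pi_n^1,\pi_n^2$. They generate trajectories $\tau^1,\tau^2$ independently from one fresh prompt. The learner sees both trajectories and $k$ independent Bernoulli labels $z_1,\dots,z_k$ with mean $\sigma(u^*(\tau^1)-u^*(\tau^2))$, where $\sigma(y)=1/(1+e^{-y})$. Its regret is $\Reg(T)=\sum_{n\le T}\Sub(\pi_n^1)$.
\end{definition}

The case $k=1$ is the protocol analyzed by \citet{xiong2024}. For $R\ge B$, let $\Pi_R$ be the set of all policies with $|r_\pi|\le R$. The assumption $\pi^*\in\Pi\subseteq\Pi_R$ is the usual one in the theory of direct methods \citep{xie2024}. Because states are histories, a mixture $(1-\epsilon)\pi(\tau)+\epsilon\pi'(\tau)$ is again a policy. A class is \emph{convex} if it is closed under such mixtures. The class $\Pi_R$ is convex and compact.

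\paragraph{Notations.} $\E_{\pi\times\pi'}$ is the expectation over $\tau^1\sim\pi$ and $\tau^2\sim\pi'$ with a common prompt, and $\Delta f=f(\tau^1)-f(\tau^2)$. We put $y_\pm=\max\{\pm y,0\}$. Subscripts on $\lesssim$ list the parameters on which the hidden constant depends. Appendix~\ref{app:notation} collects the main symbols.

\subsection{Related Work}

\paragraph{Direct preference learning in MDPs.} The closest guarantee under policy realizability is that of \citet{xie2024}, who obtain a $T^{-1/2}$ rate under trajectory coverability for deterministic transitions. Theorem~\ref{thm:regret} extends this rate, in expectation, to random transitions, with an optimal additive term. Other guarantees for random transitions use additional information or a different target. \citet{xiong2024} use utility and transition classes. \citet{liu2026} treats tabular models with known rewards. \citet{shani2024} optimize a preference game in place of expected utility.

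\paragraph{On-policy training and the choice of loss.} Fixed points and dynamics of on-policy preference losses are studied for single-turn problems by \citet{calandriello2024}, \citet{chen2026} and \citet{kim2026}. Describing a proper loss by a weight function is classical \citep{reid2010}. The loss $e^{-t}-t$ is not new: it is the KLIEP member of the Bregman family of \citet{kim2025}. Our contribution is to show that random observations separate this loss from all other proper losses.

\paragraph{Hidden variation and bias correction.} It is known that pairwise comparisons need not identify mean utility when there is hidden context or a heterogeneous population \citep{siththaranjan2024,shirali2025,golz2025}. This is the mechanism behind our lower bound for $k=1$. Here the utility is a single deterministic function, the variation comes from the transitions, and we find the exact order of the error for every $k$. The upper bounds use the idea of Neyman orthogonality and its higher-order forms \citep{chernozhukov2018,mackey2018}. The lower bound uses moment matching, as in functional estimation \citep{wu2016}. The online algorithm adapts exponential weights \citep{auer2002}, with the variance bound of \citet{mcmahan2009} and the reduction to an antisymmetric game of \citet{dudik2015}.

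\section{Algorithms Development}

\subsection{Random Observations: Optimality Condition}

The optimal values satisfy $Q_H=u^*$ and
\[
V_h(s)=\eta\log\E_{a\sim\pi_{\reff,h}(\cdot|s)}e^{Q_h(s,a)/\eta},\qquad Q_h(s_h,a_h)=\E[V_{h+1}(s_{h+1})\mid s_h,a_h]\quad(h<H).
\]
The optimal policy obeys $\eta\log(\pi^*_h/\pi_{\reff,h})=Q_h-V_h$. Summing over $h$ gives the identity of \citet{xiong2024}:
\begin{equation}\label{eq:decomp}
u^*=r_{\pi^*}+V_1(x)+C,\qquad C=\sum_{h<H}\Big(V_{h+1}(s_{h+1})-\E[V_{h+1}(s_{h+1})\mid s_h,a_h]\Big).
\end{equation}
Under every policy $C$ is a sum of martingale differences, so $\E_\pi[C\mid x]=0$. Substituting \eqref{eq:decomp} into $J$ then gives
\begin{equation}\label{eq:subkl}
\Sub(\pi)=\eta\KL(P^\pi,P^{\pi^*}).
\end{equation}
We measure the noise by
\[
\cN_j=\sup_\pi\E_\pi\,\psi_\eta(|C|^j).
\]
If $|C|\le\nu$, and $C\ne0$ with probability at most $q$ under every policy, then $\cN_j\le q\,\psi_\eta(\nu^j)$. The definition thus covers both mild noise and rare tool failures.

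All our upper bounds follow from one inequality. Call a function of a pair \emph{antisymmetric} if it changes sign when $\tau^1$ and $\tau^2$ are exchanged.

\begin{proposition}[Comparison Lemma]\label{prop:key}
Let $\pi$ be a policy with positive action probabilities, and put $D=\Delta(r_{\pi^*}-r_\pi)$. Let $F$ be antisymmetric. Suppose that $F\ge\alpha D-b$ whenever $D>0$, for a constant $\alpha>0$ and a function $b\ge0$ of the pair. Then
\[
\Sub(\pi)\le\frac2\alpha\,\E_{\pi^*\times\pi}F+\E_{\pi^*\times\pi}\,\psi_\eta\Big(\frac{2b}\alpha\Big).
\]
\end{proposition}

The quantity $D$ plays two roles. It is the error in the predicted utility difference, and $D/\eta$ is the log-likelihood ratio between a pair and the exchanged pair. Positive errors therefore outweigh negative ones, and no coverage assumption is needed.

\subsection{Random Observations: Practical Loss}

Given a decreasing loss $\ell$ and a sampling policy $\mu$, the population objective with masked observations is
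\[
\mathcal L(\pi;\mu)=\E_{\mu\times\mu}\big[\sigma(\Delta u^*)\,\ell(\Delta r_\pi)+\sigma(-\Delta u^*)\,\ell(-\Delta r_\pi)\big].
\]
For one pair, write $w=\Delta u^*$ for the true difference and $t=\Delta r_\pi$ for the predicted one. The expected loss is stationary at $t=w$ for every $w$ exactly when $\ell'(t)/\sigma(-t)$ is even. This motivates the following class.

\begin{definition}[Proper loss]
A loss is \emph{proper} if $-\ell'(t)=\rho(t)\sigma(-t)$ for a positive, even, continuously differentiable $\rho$. Its \emph{score} is minus the derivative in $t$ of the expected loss:
\[
g(w,t)=\rho(t)\big(\sigma(w)-\sigma(t)\big).
\]
\end{definition}

M-DPO uses the logistic loss, for which $\rho=1$. On-policy training repeatedly lowers $\mathcal L(\cdot\,;\mu)$ and resets $\mu$ to the current policy. Along the mixture $\pi_\epsilon=(1-\epsilon)\hat\pi+\epsilon\pi$, the derivative of $r_{\pi_\epsilon}$ at zero is $\eta(\pi/\hat\pi-1)$. Since the score is antisymmetric,
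\[
\frac{d}{d\epsilon}\mathcal L(\pi_\epsilon;\hat\pi)\Big|_{\epsilon=0}=-2\eta\,\E_{\pi\times\hat\pi}\,g(\Delta u^*,\Delta r_{\hat\pi}).
\]

\begin{definition}[On-policy fixed point]\label{def:fixed}
A policy $\hat\pi$ in a convex class $\Pi$ is a \emph{fixed point} of $\ell$ if $\E_{\pi\times\hat\pi}\,g(\Delta u^*,\Delta r_{\hat\pi})\le0$ for every $\pi\in\Pi$.
\end{definition}

Every policy that minimizes the loss on its own data, even locally, is a fixed point. Fixed points exist in every nonempty compact convex class, by Lemma~\ref{lem:vi}.

\begin{theorem}[Every proper loss is accurate to first order]\label{thm:first}
Let $\ell$ be proper, and let $\Pi\subseteq\Pi_R$ be convex and contain $\pi^*$. Every fixed point satisfies $\Sub(\hat\pi)\lesssim_{\ell,R}\cN_1$.
\end{theorem}

To see where the error comes from, evaluate the score at $\pi^*$:
\[
g(\Delta u^*,\Delta r_{\pi^*})=\kappa(\Delta r_{\pi^*})\,\Delta C+O\big((\Delta C)^2\big),\qquad \kappa:=\rho\,\sigma'.
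\]
The factor $\Delta C$ has mean zero. However, later actions depend on earlier observations, so the weight $\kappa(\Delta r_{\pi^*})$ can be correlated with it. A constant $\kappa$ removes this correlation. The choice $\rho=1/\sigma'$ gives the convex loss
\begin{equation}\label{eq:star}
\ell_\star(t)=e^{-t}-t .
\end{equation}
This calculation is local. The next theorem controls every fixed point, and it needs no bound on the implicit rewards.

\begin{theorem}[The loss $\ell_\star$ is accurate to second order]\label{thm:second}
Let $\Pi$ be convex and contain $\pi^*$. Suppose that $|C|\le\nu$, and put $\Lambda=4(1+B)e^{4\nu}$. Every fixed point of $\ell_\star$ satisfies
\[
\Sub(\hat\pi)\le\min\Big\{\Lambda\sup_\pi\E_\pi C^2,\ 8\Lambda^2\cN_2\Big\}.
\]
\end{theorem}

For $\nu\le1$ these constants are polynomial in $B$. The same proof covers the adaptive margin suggested by \citet{xiong2024}.

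\begin{corollary}\label{cor:margin}
Define $\hat C$ as in \eqref{eq:decomp}, with exact conditional expectations but with arbitrary functions $\hat V_h$ in place of $V_h$. If $\ell_\star$ is applied to $\Delta(r_\pi+\hat C)$, then Theorem~\ref{thm:second} holds with $C-\hat C$ in place of $C$ throughout.
\end{corollary}

\subsection{Online Learning with Repeated Labels}

We now give a finite-sample algorithm. The score of $\ell_\star$ is the linear Taylor term of $\logit(p)-t$ around $p=\sigma(t)$, where $\logit=\sigma^{-1}$. With $k$ labels, the first $k$ Taylor terms have the unbiased estimate
\[
S_k(t,z)=\sum_{m=1}^k\frac{\logit^{(m)}(\sigma(t))}{m!}\prod_{i=1}^m\big(z_i-\sigma(t)\big).
\]
By Taylor's theorem there is $L=L(R,k)>0$ such that, for labels with mean $\sigma(w)$,
\begin{equation}\label{eq:taylor}
\big|\E_zS_k(t,z)-(w-t)\big|\le L|w-t|^{k+1}\qquad\text{for }|w|,|t|\le2R .
\end{equation}

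Far from its center, a Taylor polynomial can have the wrong sign. We therefore use it only on pairs where two candidate policies nearly agree. Put $D_0=(4L)^{-1/k}$ and $\bar t=(\Delta r_\pi+\Delta r_{\pi'})/2$, and define
\[
S_{\pi,\pi'}(\tau^1,\tau^2,z)=\begin{cases}S_k(\bar t,z),&|\Delta r_\pi-\Delta r_{\pi'}|\le D_0,\\ z_1-\sigma(\bar t),&\text{otherwise.}\end{cases}
\]
Let $G=G(R,k)$ bound $|S_{\pi,\pi'}|$ over $\Pi_R$. Algorithm~\ref{alg:main} needs no knowledge of the transitions or of the noise level.

\begin{algorithm}[h]
\caption{Online self-play with debiased scores}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} finite class $\Pi$, step size $\gamma$. Let $p_1$ be uniform on $\Pi$.
\FOR{$n=1,\dots,T$}
\STATE Draw $\pi^1_n,\pi^2_n\sim p_n$ independently and collect $(\tau^1,\tau^2,z)$.
\STATE For $\pi\in\Pi$, set $\displaystyle Y_n(\pi)=\frac{\pi(\tau^1)}{\sum_{\pi'}p_n(\pi')\pi'(\tau^1)}\big(G-S_{\pi,\pi_n^2}(\tau^1,\tau^2,z)\big)$.
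\STATE Set $p_{n+1}(\pi)\propto p_n(\pi)\exp(-\gamma Y_n(\pi))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Result}

Let $\cov(\Pi)=\sum_\tau\max_{\pi\in\Pi}P^\pi(\tau)$ be the trajectory coverability of $\Pi$. It is at most $|\Pi|$.

\begin{theorem}\label{thm:regret}
Suppose that $\pi^*\in\Pi\subseteq\Pi_R$, $2\le|\Pi|<\infty$ and $\cov(\Pi)\le\Gamma$. With $k$ labels per pair and $\gamma=\sqrt{\log|\Pi|/(2G^2\Gamma T)}$, Algorithm~\ref{alg:main} satisfies
\[
\E\,\Reg(T)\lesssim_{R,k}\sqrt{\Gamma T\log|\Pi|}+T\,\cN_{k+1}.
\]
\end{theorem}

Coverability affects only how fast the floor $\cN_{k+1}$ is approached. It does not multiply the floor.

\section{Lower Bounds}

\subsection{Every Other Proper Loss Has First-Order Error}

\begin{theorem}\label{thm:unique}
Let $R\ge B$. Let $\ell$ be a proper loss that is not of the form $a\ell_\star+a'$ on $(-B,B)$, for example the M-DPO loss. There is $c=c(\ell,B,R)>0$ such that the following holds for all $\eta,\nu\in(0,c]$. There is an environment with $H=2$, one prompt, four trajectories, $|C|\le\nu$ and $\pi^*\in\Pi_R$, in which every fixed point of $\ell$ over $\Pi_R$ has
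\[
\Sub(\hat\pi)\ge c\,\psi_\eta(\nu).
\]
\end{theorem}

In the example, calling a tool is slightly better than passing. The two tool outputs have nearly the same regularized value. After one of them, the agent earns a higher utility and pays for it in KL cost. The loss therefore weights the lucky and the unlucky output differently, and this pushes the policy away from the tool.

\subsection{No Learner Exceeds Order $k+1$}

\begin{theorem}\label{thm:minimax}
For every $B>0$ and $k\ge1$ there is $c=c(B,k)>0$ with the following property. For all $\eta>0$, $\nu,q\in(0,1]$ and $T\ge1$, there is a distribution over finite environments with $H=2$ such that:
\begin{enumerate}
\item The environments differ only in $u^*$. Their optimal policies form a class $\Pi\subseteq\Pi_B$ of size two.
\item In each of them $|C|\le\nu$, and $C\neq0$ with probability at most $q$ under every policy.
\item Any policy $\hat\pi$ computed from at most $T$ rounds of Definition~\ref{def:feedback} has
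\[
\E\,\Sub(\hat\pi)\ge c\,q\,\psi_\eta(\nu^{k+1}),
\]
even if the learner knows this distribution.
\end{enumerate}
In particular, every learner has $\E\,\Reg(T)\ge c\,Tq\,\psi_\eta(\nu^{k+1})$ in one of these environments.
\end{theorem}

The learner may explore with any policies and may fit any reward or value model to its data. So the utility class in the regret theorem of \citet{xiong2024} cannot be replaced by a policy class, even with known transitions. There is no conflict with that theorem, because our family of utilities grows with $T$.

The proof has to defeat two kinds of comparison. Comparing a tool call with a fixed alternative reveals $k$ moments of the win probability. Comparing two tool calls reveals $\lfloor k/2\rfloor$ further statistics, which are quadratic in the law of the noise. The next lemma matches both kinds without losing an order of $\nu$. To do so it lets the law of the noise be random, and in the environment this law varies with the prompt.

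\begin{lemma}\label{lem:match}
Put $t_0=0$ for even $k$ and $t_0=B/4$ for odd $k$. There are $c_1,\nu_0>0$, depending only on $B$ and $k$, such that the following holds for $0<\nu\le\nu_0$. There are $\delta\ge c_1\nu^{k+1}$ and random probability measures $\mu_+,\mu_-$ on a finite subset of $[t_0-\nu/2,t_0+\nu/2]$ with these properties:
\begin{enumerate}
\item Every realization of $\mu_\pm$ has mean $t_0\pm\delta$.
\item Let $W,W'$ be conditionally independent draws from $\mu_\pm$. For $j\le k$, the moments $\E\,\sigma(W)^j$ and $\E\,\sigma(W-W')^j$ do not depend on the sign.
\end{enumerate}
\end{lemma}

Theorems~\ref{thm:regret} and~\ref{thm:minimax} together determine the floor.

\begin{corollary}\label{cor:minimax}
Fix $R\ge B$, $k\ge1$ and $M\ge2$. Let $\mathfrak R_T$ be the minimax value of $\E\,\Reg(T)/T$ over finite environments with $|C|\le\nu\le1$, when the learner is given a class with $\pi^*\in\Pi\subseteq\Pi_R$ and $|\Pi|\le M$. Then
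\[
\psi_\eta(\nu^{k+1})\lesssim_{B,k}\liminf_{T\to\infty}\mathfrak R_T\le\limsup_{T\to\infty}\mathfrak R_T\lesssim_{R,k}\psi_\eta(\nu^{k+1}).
\]
If $k=1$, $\eta\le1$, and the constraint on $C$ is replaced by $\sup_\pi\E_\pi C^2\le v\le1$, both limits are of order $v$.
\end{corollary}

\begin{proof}
For the upper bounds use Theorem~\ref{thm:regret} with $\Gamma=M$, noting that $\cN_2\le\sup_\pi\E_\pi C^2$. For the lower bounds use Theorem~\ref{thm:minimax}, first with $q=1$ and then with $(\nu,q)=(1,v)$.
\end{proof}

The quantity $\E_\pi C^2$ is the expected sum of the conditional variances by which \citet{xiong2024} bound $|C|$. With one label and $\eta\le1$, the unavoidable loss is of the order of this variance. M-DPO can lose its square root when $\eta\le\nu$.

\section{Conclusion, Limitation, and Future Research Direction}

Under policy realizability, random observations cost on-policy M-DPO a first-order error. The loss $e^{-t}-t$ reduces it to second order. This is the best order possible with one label per pair, and $k$ labels give order $k+1$.

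The results have several limits. Theorems~\ref{thm:first}, \ref{thm:second} and~\ref{thm:unique} concern population fixed points, and we do not prove that gradient training reaches one. The loss $\ell_\star$ is unbounded below on a single example, so empirical minimization needs a constraint. Algorithm~\ref{alg:main} enumerates the class, its constants are exponential in $R$, and only the linear term of its regret is shown to be optimal. We ran no experiments.

The hard instances use graded utilities. If $u^*$ is known to lie in $\{0,B\}$, a label gives an unbiased estimate of $\Delta u^*$, and the mechanism of Theorem~\ref{thm:minimax} is absent. That theorem also assumes that each sampled trajectory enters one pair. The floor for rankings, or for overlapping comparisons within a group of trajectories, remains open.

\appendix

\section{Notation Table}\label{app:notation}

\begin{center}\small
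\begin{tabular}{|c|l|}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline
$B,\ R$ & Bounds on the utility and on the implicit rewards.\\
$C,\ \nu$ & The observation martingale in \eqref{eq:decomp}, and a bound on $|C|$.\\
$\psi_\eta,\ \cN_j$ & $\min\{y,y^2/\eta\}$ and $\sup_\pi\E_\pi\psi_\eta(|C|^j)$.\\
$w,\ t,\ D$ & $\Delta u^*$, $\Delta r_\pi$ and $\Delta(r_{\pi^*}-r_\pi)$. By \eqref{eq:decomp}, $w=t+D+\Delta C$.\\
$\rho,\ g,\ \kappa$ & Weight, score and curvature $\rho\sigma'$ of a proper loss.\\
$k,\ T$ & Labels per pair and number of rounds.\\ \hline
\end{tabular}
\end{center}

\section{Omitted Theoretical Proofs}

\subsection{Proof of Proposition~\ref{prop:key}}

All expectations are under $\pi^*\times\pi$. Exchanging the two trajectories multiplies the probability of a pair by
\[
\frac{\pi^*(\tau^2)\pi(\tau^1)}{\pi^*(\tau^1)\pi(\tau^2)}=e^{-D/\eta},
\]
because the prompt and transition probabilities cancel. Group each pair with its exchange. For every antisymmetric $F'$ this gives
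\[
\E F'=\E[\omega F'],\qquad \omega=(1-e^{-D/\eta})_+ .
\]
Taking $F'=F-\alpha D/2$ yields
\[
\E F-\frac\alpha2\E D\ge-\E\big[\omega\,(b-\alpha D/2)_+\big].
\]
Since $\omega\le\min\{1,D_+/\eta\}$, the last integrand is at most $\min\{b,\,b^2/(2\alpha\eta)\}\le\frac\alpha2\psi_\eta(2b/\alpha)$. Finally, by \eqref{eq:subkl},
\[
\E D=\eta\KL(P^{\pi^*},P^\pi)+\eta\KL(P^\pi,P^{\pi^*})\ge\Sub(\pi).
\]
Combining these bounds proves the claim. \qed

\subsection{Proofs of Theorems~\ref{thm:first} and~\ref{thm:second} and Corollary~\ref{cor:margin}}

Put $t=\Delta r_{\hat\pi}$, so that $w=t+D+\Delta C$. Expectations are under $\pi^*\times\hat\pi$. Definition~\ref{def:fixed} gives $\E g(w,t)\le0$.

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Both $t$ and $t+D$ lie in $[-2R,2R]$. Let $\rho_{\min},\rho_{\max}$ be the extreme values of $\rho$ there. For $D>0$,
\[
g(w,t)=\rho(t)[\sigma(t+D)-\sigma(t)]+\rho(t)[\sigma(w)-\sigma(t+D)]\ge\rho_{\min}\sigma'(2R)D-\tfrac14\rho_{\max}|\Delta C|.
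\]
Apply Proposition~\ref{prop:key} with $F=g$, and then Lemma~\ref{lem:psi}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Let $p=\sigma(w)$. Using $pe^{-w}=1-p$, the score of $\ell_\star$ is
\[
g(w,t)=p(1+e^{-t})-(1-p)(1+e^t)=\Phi(w-t),\qquad \Phi(y):=(1-p)(e^y-1)+p(1-e^{-y}).
\]
Write $\xi=\Delta C$, so $|\xi|\le2\nu$, and let $D>0$. We need three estimates. First,
\[
\Phi(\xi)-\xi=(1-p)(e^\xi-1-\xi)-p(e^{-\xi}-1+\xi)\ge-\tfrac12e^{2\nu}\xi^2 .
\]
Second,
\[
\Phi(D+\xi)-\Phi(\xi)=(1-p)e^\xi(e^D-1)+pe^{-\xi}(1-e^{-D})\ge e^{-2\nu}\Phi(D).
\]
Third, $p\le\sigma(B)$ and $1+D\le(1+B)(1+e^{D-B})$, so
\[
\Phi(D)=(1-e^{-D})\big((1-p)e^D+p\big)\ge\frac D{1+D}\cdot\frac{e^D+e^B}{1+e^B}\ge\frac D{1+D}\cdot\frac{1+e^{D-B}}2\ge\frac D{2(1+B)} .
\]
Hence $F=g-\xi$ satisfies the hypothesis of Proposition~\ref{prop:key} with $\alpha=e^{-2\nu}/(2+2B)$ and $b=e^{2\nu}\xi^2/2$. Since $\E\xi=0$, we have $\E F\le0$, and therefore
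\[
\Sub(\hat\pi)\le\E\,\psi_\eta(\Lambda\xi^2/2).
\]
The first bound follows from $\psi_\eta(y)\le y$ and $\E\xi^2=\E_{\pi^*}C^2+\E_{\hat\pi}C^2$. The second follows from Lemma~\ref{lem:psi}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
With $t=\Delta(r_{\hat\pi}+\hat C)$ we have $w-t=D+\Delta(C-\hat C)$. Moreover $\E_\pi[C-\hat C\mid x]=0$ for every $\pi$. The preceding proof applies with $\xi=\Delta(C-\hat C)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

Let $f_{\pi,\pi'}=\E_zS_{\pi,\pi'}$ and $A(\pi,\pi')=\E_{\pi\times\pi'}f_{\pi,\pi'}$. The function $f_{\pi,\pi'}$ is symmetric in the two policies. It is antisymmetric in the two trajectories, because $\logit(1-p)=-\logit(p)$. Thus $A(\pi,\pi')=-A(\pi',\pi)$.

\paragraph{Step 1: the payoff of $\pi^*$ controls suboptimality.}
Fix $\pi\in\Pi$, and write $f=f_{\pi^*,\pi}$ and $\xi=\Delta C$. Then $w-\bar t=D/2+\xi$.

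If $0<D\le D_0$, use \eqref{eq:taylor} and $|D/2+\xi|\le\max\{D,2|\xi|\}$ to get
\[
f-\xi\ge D/2-LD^{k+1}-L(2|\xi|)^{k+1}\ge D/4-L(2|\xi|)^{k+1}.
\]

If $D>D_0$, put $\kappa_0=\sigma'(2R)$. Both $\bar t$ and $\bar t+D/2$ lie in $[-2R,2R]$, so
\[
f-\xi=\sigma(\bar t+D/2+\xi)-\sigma(\bar t)-\xi\ge\kappa_0D/2-2|\xi|.
\]
Let $\xi_0=\kappa_0D_0/8$. When $|\xi|\le\xi_0$ we have $2|\xi|\le\kappa_0D/4$. Otherwise $2|\xi|\le2|\xi|^{k+1}/\xi_0^k$.

In all cases $f-\xi\ge\kappa_0D/4-L'|\xi|^{k+1}$ for $D>0$, with $L'=L'(R,k)$. Since $\E\xi=0$, Proposition~\ref{prop:key} and Lemma~\ref{lem:psi}(a) give
\begin{equation}\label{eq:payoff}
\Sub(\pi)\le\frac8{\kappa_0}A(\pi^*,\pi)+L''\cN_{k+1},\qquad L''=L''(R,k).
\end{equation}

\paragraph{Step 2: self-play makes this payoff small.}
Condition on the past. Given the prompt and $\pi^2_n$, the trajectory $\tau^1$ follows the mixture $\bar\pi=\sum_\pi p_n(\pi)\pi$, independently of $\tau^2$. Hence $\E[Y_n(\pi)\mid\pi_n^2]=G-A(\pi,\pi_n^2)$. By antisymmetry of $A$, we get $\E\sum_\pi p_n(\pi)Y_n(\pi)=G$. Also $Y_n\ge0$, and
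\[
\E\sum_\pi p_n(\pi)Y_n(\pi)^2\le4G^2\sum_\tau\frac{\sum_\pi p_n(\pi)P^\pi(\tau)^2}{P^{\bar\pi}(\tau)}\le4G^2\cov(\Pi).
\]
Lemma~\ref{lem:hedge} with comparator $\pi^*$ now yields
\[
\sum_{n\le T}\E A(\pi^*,\pi_n^2)\le\frac{\log|\Pi|}\gamma+2\gamma G^2\Gamma T=2G\sqrt{2\Gamma T\log|\Pi|}.
\]
The policies $\pi_n^1$ and $\pi_n^2$ have the same law, so summing \eqref{eq:payoff} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}

If the even function $\kappa=\rho\sigma'$ were constant on $(-B,B)$, then $\ell$ would have the excluded form. So there is $\theta\in(0,B)$ with $d:=|\kappa(0)-\kappa(\theta)|>0$. Let $\varsigma$ be the sign of $\kappa(0)-\kappa(\theta)$, and put $v=(B-\theta)/2$.

\paragraph{Step 1: bounds on the score.}
There is $L_1=L_1(\ell,R)$ such that, for small $\nu$, all $|t|,|t^*|\le2R$ and $|w-t^*|\le2\nu$,
\begin{equation}\label{eq:score}
|g(w,t^*)|\le L_1\nu,\qquad g(w,t)\ge g(w,t^*)-L_1(t-t^*)_+ .
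\end{equation}
The first bound, and the second for $t\ge t^*$, follow from smoothness. For $t<t^*$, write
\[
g(w,t)-g(w,t^*)=\rho(t)[\sigma(t^*)-\sigma(t)]+[\rho(t)-\rho(t^*)][\sigma(w)-\sigma(t^*)].
\]
The first term is at least a positive constant times $t^*-t$. The second is $O(\nu)(t^*-t)$. So the sum is nonnegative for small $\nu$.

Fix $\zeta\in(0,1/2)$ with $(1-\zeta)d/4>2L_1\zeta$, and put $\delta=\zeta\nu$.

\paragraph{Step 2: the environment.}
The first action is $\pass$ or $\call$, each with reference probability $1/2$. Passing leads to the single trajectory $\tau_0$. Calling returns one of two equally likely observations. The first leads to the single trajectory $\tau_1$. The second leads to a state $s$ with two actions, which give $\tau_2$ and $\tau_3$. Set
\[
u^*(\tau_0)=v-\delta,\qquad u^*(\tau_1)=v-\varsigma\nu,\qquad u^*(\tau_2)=v+\varsigma\nu+\theta,\qquad u^*(\tau_3)=0 .
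\]
These lie in $[0,B]$ for $\nu<v$. By continuity, we can choose $\pi_{\reff,2}(\cdot|s)$ so that $V_2(s)=v+\varsigma\nu$. Then $Q_1(\call)=v$, $V_1\in[v-\delta,v]$ and $\pi^*(\call)=\sigma(\delta/\eta)$. On $(\tau_0,\tau_1,\tau_2,\tau_3)$ we have
\[
C=(0,-\varsigma\nu,\varsigma\nu,\varsigma\nu),\qquad r_{\pi^*}+V_1=(v-\delta,\ v,\ v+\theta,\ -\varsigma\nu).
\]
Also $P^{\pi^*}(\tau_3)\le e^{-(v-\nu)/\eta}$.

Let $\pi'$ call with probability $\zeta$ and follow $\pi^*$ at $s$. As $\eta,\nu\to0$, both $r_{\pi^*}$ and $r_{\pi'}$ tend to $(0,0,\theta,-v)$. So both policies belong to $\Pi_R$ for small $\eta$ and $\nu$.

\paragraph{Step 3: consequences of near-optimality.}
Suppose the theorem fails. Then along some sequence $\eta,\nu\to0$ these environments have fixed points with $\Sub(\hat\pi)=o(\psi_\eta(\nu))$. We work along this sequence.

If $\hat\pi(\call)<1/2$, then \eqref{eq:subkl} and Lemma~\ref{lem:psi}(b) give $\Sub(\hat\pi)\ge\psi_\eta(\delta)/9\ge\zeta^2\psi_\eta(\nu)/9$. So eventually $\hat\pi(\call)\ge1/2$.

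The inequality $\KL(P,P')\ge P(E)\log(1/P'(E))-\log2$, with $E=\{\tau_3\}$, gives
\[
P^{\hat\pi}(\tau_3)\le\frac{\Sub(\hat\pi)+\eta\log2}{v-\nu}=o(1).
\]

Let $y=r_{\hat\pi}-r_{\pi^*}$. By $\log a\le a-1$ and Pinsker's inequality,
\[
\max\{\E_{\hat\pi}\,y_-,\ \E_{\pi^*}y_+\}\le\eta\,\TV(P^{\hat\pi},P^{\pi^*})\le\sqrt{\eta\,\Sub(\hat\pi)/2}=o(\nu).
\]
Since $\hat\pi(\pass)\le1/2$, we have $r_{\hat\pi}(\tau_0)\le0$, and hence $y(\tau_0)\le\delta$. On the other three trajectories $P^{\pi'}\le P^{\pi^*}$. Therefore $\E_{\pi'}y_+\le\delta+o(\nu)$.

\paragraph{Step 4: a descent direction.}
Put $g^*=g(\Delta u^*,\Delta r_{\pi^*})=\kappa(\Delta r_{\pi^*})\Delta C+O(\nu^2)$. We have $P^{\hat\pi}(\tau_1)=\hat\pi(\call)/2$ and $P^{\hat\pi}(\tau_2)=\hat\pi(\call)/2-o(1)$. Thus
\[
\E_{\tau\sim\hat\pi}\,g^*(\tau_0,\tau)=\frac{\hat\pi(\call)}2\,\varsigma\nu\,\big(\kappa(0)-\kappa(\theta)\big)+o(\nu)\ge\frac{d\nu}4+o(\nu).
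\]
Now apply \eqref{eq:score} with $t^*=\Delta r_{\pi^*}$ and $t-t^*=y(\tau^1)-y(\tau^2)$:
\begin{align*}
\E_{\pi'\times\hat\pi}\,g(\Delta u^*,\Delta r_{\hat\pi})&\ge\E_{\pi'\times\hat\pi}\,g^*-L_1\big(\E_{\pi'}y_++\E_{\hat\pi}\,y_-\big)\\
&\ge\big((1-\zeta)d/4-2L_1\zeta\big)\nu+o(\nu).
\end{align*}
This is eventually positive, which contradicts Definition~\ref{def:fixed}. \qed

\subsection{Proof of Lemma~\ref{lem:match}}

Hidden constants depend only on $B$ and $k$. Put $\lambda=\nu/(k+1)$. For $0\le i\le k+1$, let $w_i=t_0-\nu/2+i\lambda$ and $p_i=\sigma(w_i)$. Let $\mu_0$ be uniform on the points $w_i$.

\paragraph{Step 1: the moments of $\sigma(W)$.}
Let the signed measure $\chi$ give $w_i$ the mass $\lambda^{k+1}/\prod_{l\ne i}(p_i-p_l)$. These masses are $O(1)$. By the mean value theorem for divided differences, every smooth $f$ satisfies
\begin{equation}\label{eq:dd}
\int f(\sigma(w))\,\chi(dw)=\lambda^{k+1}\frac{f^{(k+1)}(\bar p)}{(k+1)!}\qquad\text{for some }\bar p\in[p_0,p_{k+1}].
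\end{equation}
So $\chi$ annihilates $\sigma^j$ for $0\le j\le k$. Next,
\[
\logit^{(k+1)}(p)=k!\big[(1-p)^{-k-1}+(-1)^kp^{-k-1}\big]
\]
is positive at $p=\sigma(t_0)$, by the choice of $t_0$. Hence $\int w\,\chi(dw)\gtrsim\lambda^{k+1}$ for small $\nu$.

\paragraph{Step 2: the moments of $\sigma(W-W')$.}
We have $2\sigma(y)-1=\tanh(y/2)$, and $W-W'$ is symmetric. It therefore suffices to match $\E\phi_i(W-W')$ for $1\le i\le K$, where $\phi_i(y)=\tanh^{2i}(y/2)$ and $K=\lfloor k/2\rfloor$. For $k=1$ there is nothing to match.

Define the symmetric forms $\langle\mu,\mu'\rangle_i=\iint\phi_i(w-w')\,\mu(dw)\mu'(dw')$. By \eqref{eq:dd}, $\langle\mu_0,\chi\rangle_i=O(\lambda^{k+1})$. For even $k$ this quantity is zero, since $\mu_0$ is then even and $\chi$ is odd under $w\mapsto-w$.

For $2\le j\le K+1$, let $\chi_j$ give $w_l$ the mass $(-1)^{j-l}\binom jl$, for $0\le l\le j$. This is a $j$-th finite difference. It annihilates $1$ and $w$, and
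\[
\langle\chi_j,\chi_j\rangle_i=(-1)^j\lambda^{2j}\big(\phi_i^{(2j)}(0)+O(\lambda)\big).
\]

We claim that the $K\times K$ matrix with entries $\phi_i^{(2j)}(0)$, for $1\le i\le K$ and $2\le j\le K+1$, is invertible. Suppose that $\sum_ia_i\phi_i^{(2j)}(0)=0$ for all these $j$. The function $\sum_ia_i\phi_i$ is even and vanishes at zero, so it equals $ay^2+O(y^{2K+4})$ for some $a$. Substituting $y=2\artanh\xi$ gives
\[
\sum_{i=1}^Ka_i\xi^{2i}=4a\artanh^2\xi+O(\xi^{2K+4}).
\]
The coefficient of $\xi^{2K+2}$ in $\artanh^2\xi$ is positive. So $a=0$, and then every $a_i=0$. This proves the claim.

For small $\nu$ we can therefore solve the linear system
\[
\sum_{j=2}^{K+1}\beta_j\langle\chi_j,\chi_j\rangle_i=-4\langle\mu_0,\chi\rangle_i,\qquad1\le i\le K.
\]
For even $k$ the solution is zero. For odd $k$ we have $2j\le k+1$, so $\beta_j=O(\lambda^{k+1-2j})=O(1)$.

\paragraph{Step 3: the measures.}
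Let $\varsigma_j$ be independent uniform signs, and set
\[
\mu_\pm=\mu_0\pm\epsilon\chi+\sum_{j=2}^{K+1}\varsigma_j\sqrt{\epsilon(\beta_j)_\pm}\;\chi_j .
\]
For a small constant $\epsilon=\epsilon(B,k)>0$, every realization is a probability measure. Its mean is $t_0\pm\delta$, where $\delta=\epsilon\int w\,\chi(dw)\gtrsim\nu^{k+1}$. Since $\E\mu_\pm=\mu_0\pm\epsilon\chi$, Step 1 matches the moments of $\sigma(W)$. Finally,
\[
\E\langle\mu_+,\mu_+\rangle_i-\E\langle\mu_-,\mu_-\rangle_i=4\epsilon\langle\mu_0,\chi\rangle_i+\epsilon\sum_j\beta_j\langle\chi_j,\chi_j\rangle_i=0,
\]
which matches the moments of $\sigma(W-W')$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

We may assume $\nu_0\le\min\{1,B/6\}$. Apply Lemma~\ref{lem:match} with $\nu'=\nu_0\nu$, so that $\delta\gtrsim_{B,k}\nu^{k+1}$. Let $N$ be a large integer.

\paragraph{Step 1: the environments.}
One prompt has probability $1-q$ and a single trajectory, of utility $B/2$. There are also $N$ noisy prompts, each of probability $q/N$. At a noisy prompt the actions are $\pass$ and $\call$, with $\pi_{\reff,1}(\call|x)=\sigma(-t_0/\eta)$. Passing has a fixed observation and utility $B/2$. Calling returns a uniform observation $o\in[N]$. The second action is always forced.

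Draw a uniform sign $\pm$. For each noisy prompt $x$, draw an independent copy $\mu_x$ of $\mu_\pm$, and then draw $W_{x,1},\dots,W_{x,N}$ independently from $\mu_x$. Let $\bar W_x$ be their average, and set
\[
u^*(x,\call,o)=B/2+W_{x,o}+e_x,\qquad e_x=t_0\pm\delta-\bar W_x .
\]
Since $|e_x|\le\nu'$, the utilities lie in $[0,B]$.

At every noisy prompt, $Q_1(x,\call)-Q_1(x,\pass)=t_0\pm\delta$ exactly. The optimal policy is therefore $\pi_\pm(\call|x)=\sigma(\pm\delta/\eta)$, and its implicit reward $Q_1-V_1$ lies in $[-B,B]$. After a call, $C=W_{x,o}-\bar W_x\in[-\nu,\nu]$. Otherwise $C=0$. This proves the first two claims.

\paragraph{Step 2: the transcript hides the sign.}
Consider an ideal experiment with the same prompts and observations but different labels. In each round with a noisy prompt, it draws a fresh copy $\mu$ of $\mu_\pm$. It then gives each calling trajectory the utility $B/2+W$, with a fresh draw $W\sim\mu$.

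Condition on the past and on the current prompt, actions and observations. For two passes, the labels are fair coins. For a call and a pass, their law is determined by $\E\sigma(W)^j$, $j\le k$. For two calls, it is determined by $\E\sigma(W-W')^j$, $j\le k$. By Lemma~\ref{lem:match} and induction on the round, the ideal transcript is independent of the sign.

We couple the real experiment to the ideal one in two stages. First replace every $e_x$ by zero. This changes the mean of a label at $x$ by at most $|e_x|/4$. The prompts are independent of the utilities, and $\E|e_x|\le N^{-1/2}$. So the transcript changes with probability at most $kT/\sqrt N$.

Second, reveal $\mu_x$ and $W_{x,o}$ only when they are first used. The resulting process agrees with the ideal one until a noisy prompt repeats or two calls in one round return the same observation. This has probability at most $T^2/N$.

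Thus the joint laws of the sign and the transcript in the two experiments are within $kT/\sqrt N+T^2/N$ in total variation, uniformly over learners.

\paragraph{Step 3: the cost of not knowing the sign.}
By \eqref{eq:subkl}, the suboptimality $\Sub_\pm(\pi)$ depends on the environment only through the sign. It is at most $\delta+\eta\log2$, uniformly in $N$. Applying Lemma~\ref{lem:psi}(b) at each noisy prompt shows that every policy satisfies
\[
\tfrac12\big(\Sub_+(\pi)+\Sub_-(\pi)\big)\ge q\,\psi_\eta(\delta)/9 .
\]
So $\E\,\Sub(\hat\pi)\ge q\psi_\eta(\delta)/9$ in the ideal experiment. For $N$ large enough, the real experiment has
\[
\E\,\Sub(\hat\pi)\ge q\,\psi_\eta(\delta)/10\gtrsim_{B,k}q\,\psi_\eta(\nu^{k+1}).
\]
For the regret, apply this bound to each $\pi_n^1$, sum over $n$, and choose an environment that is at least as bad as the average. \qed

\section{Technical Lemmas}

\begin{lemma}\label{lem:psi}
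(a) For $a\ge1$ and any policies $\pi,\pi'$, we have $\E_{\pi\times\pi'}\psi_\eta(a|\Delta C|^j)\le2\cdot4^ja^2\cN_j$.

(b) Let $\delta>0$, and let $f_\pm(p)$ be $\eta$ times the KL divergence from $\mathrm{Bernoulli}(p)$ to $\mathrm{Bernoulli}(\sigma(\pm\delta/\eta))$. Then $f_+(p)\ge\psi_\eta(\delta)/9$ for $p\le1/2$, and $(f_+(p)+f_-(p))/2\ge\psi_\eta(\delta)/9$ for all $p$.
\end{lemma}

\begin{proof}
(a) The function $\psi_\eta$ is increasing, and $\psi_\eta(ay)\le a^2\psi_\eta(y)$ for $a\ge1$. Now use $|\Delta C|\le2\max\{|C(\tau^1)|,|C(\tau^2)|\}$.

(b) By convexity and symmetry, both minima are attained at $p=1/2$, where the value is $\eta\log\cosh(\delta/(2\eta))$. For $y>0$, the ratio $y^{-2}\log\cosh y$ decreases and $y^{-1}\log\cosh y$ increases. The claim follows from $\log\cosh(1/2)>1/9$.
\end{proof}

\begin{lemma}[\citealp{hartman1966}]\label{lem:vi}
Let $X\subset\mathbb R^m$ be nonempty, compact and convex, and let $F:X\to\mathbb R^m$ be continuous. Then some $\hat x\in X$ satisfies $\langle F(\hat x),x-\hat x\rangle\le0$ for all $x\in X$.
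\end{lemma}

This applies to Definition~\ref{def:fixed} because $\E_{\pi\times\hat\pi}\,g$ is linear in the vector $(\pi(\tau))_\tau$, is continuous in $\hat\pi$, and vanishes at $\pi=\hat\pi$.

\begin{lemma}[Exponential weights]\label{lem:hedge}
Let $Y_n:\Pi\to[0,\infty)$, let $p_1$ be uniform, and let $p_{n+1}\propto p_ne^{-\gamma Y_n}$. For every $\pi\in\Pi$,
\[
\sum_{n\le T}\big(\langle p_n,Y_n\rangle-Y_n(\pi)\big)\le\frac{\log|\Pi|}\gamma+\frac\gamma2\sum_{n\le T}\langle p_n,Y_n^2\rangle .
\]
\end{lemma}

\begin{proof}
For $y\ge0$ we have $e^{-y}\le1-y+y^2/2$. Hence $\log\langle p_n,e^{-\gamma Y_n}\rangle\le-\gamma\langle p_n,Y_n\rangle+\frac{\gamma^2}2\langle p_n,Y_n^2\rangle$. The left-hand sides sum to at least $-\log|\Pi|-\gamma\sum_nY_n(\pi)$.
\end{proof}

\end{document}
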